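# A Sharp Lower Bound on the Number of Local Couplings in the Backstepping Control of Coupled Parabolic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—The backstepping design of Deutscher and Kerschbaum maps $n$ boundary-actuated parabolic equations with distinct diffusion coefficients into scalar diffusion equations joined by at most $n(n-1)/2$ local couplings. This paper shows that, for target systems of this kind, the number cannot be lowered. The Volterra transformation may be replaced by any boundedly invertible transformation on $L_2$ that, together with a static feedback, retains all $n$ inputs. The lower bound holds for constant-coefficient diffusion-reaction plants with a Dirichlet or a Neumann condition at the unactuated end, provided that the reaction matrix avoids an explicit algebraic hypersurface. For spatially-varying diffusion and Robin conditions, it holds for a Baire-generic local term in $L_2$. The same constant-coefficient plants are also rigid. They cannot be split into independent subsystems, and their constant-coefficient targets are determined completely. In particular, they are not feedback equivalent to their own shifts.

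**Index Terms**—Distributed-parameter systems, coupled parabolic systems, backstepping, feedback equivalence, lower bounds.

## I. Introduction

The *backstepping approach* designs a boundary controller by mapping the plant into a target system with simple dynamics (see [13] for a survey). For a scalar parabolic equation, the target can be a heat equation with any prescribed damping [12]. It is natural to ask how close to $n$ such equations a system with $n$ components and $n$ inputs can be brought.

For *distinct diffusion coefficients*, the available designs leave couplings behind. Baccoli, Pisano and Orlov [1] treat a constant diffusion matrix $\Lambda$ and a constant reaction matrix $A$. Their scalar kernel replaces $A$ by $A+\gamma\Lambda$, so all reaction couplings remain. Vazquez and Krstic [14] remove the reaction matrix at the price of a triangular array of *local couplings*, through which boundary values of the faster components drive the slower ones. Deutscher and Kerschbaum [7] obtain such a cascade for partial integro-differential equations (PIDEs) with mixed boundary conditions (BCs). Their target contains up to $n(n-1)/2$ coupling functions.

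The reason given in [7] for these functions is that the kernel equations are overdetermined without them. This concerns one ansatz for the transformation and does not say how many couplings are needed. The distinction matters: Section VI gives a plant for which that design produces $n(n-1)/2$ couplings, while another transformation leaves only $n-1$. For hyperbolic systems, equivalence transformations are a standard means of simplifying couplings (see [9]). In finite dimensions, every controllable system can be split by feedback into single-input systems [4].

This paper proves that $n(n-1)/2$ is nevertheless optimal. Every boundedly invertible transformation that retains the inputs is admitted. The target may have any diffusion coefficients, any scalar reaction terms and any pattern of local couplings. For a generic constant reaction matrix, with a common Dirichlet or Neumann BC at the unactuated end, the $i$-th fastest component of the target must be driven by at least $i-1$ others. This is the count of [7], equation by equation. The same bound holds for each admissible spatially-varying diffusion matrix, with Robin BCs and a Baire-generic local term.

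The method also classifies the generic constant-coefficient plants. Up to a scaling and reordering of the components, the design of [1] is the only one that leads to a constant-coefficient diffusion-reaction target with such BCs. Hence the shifted plant, with reaction matrix $A-\mu I$, cannot be reached for any $\mu\ne0$. This is the usual target of Fredholm backstepping [5], [8], and for controllable finite-dimensional systems it can always be reached. It is observed in [3] that the shift fails for bounded input operators, for spectral reasons. Here each scalar equation can be shifted on its own, and the obstruction comes from the coupling.

The proofs represent a transformation by its action on exponential solutions. This idea is due to Martin and Hermann [11] for finite-dimensional systems and to Cowen and Douglas [6] for operators. Determining an entire function from its growth is familiar from inverse spectral theory (see, e.g., [2]). The main new step shows that a missing coupling forces a certain minor to decay exponentially although it is meromorphic at infinity. The minor must then vanish, which analytic continuation rules out.

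Section II defines the systems and the admissible transformations. The lower bounds are stated in Section III and proved in Section IV. Section V treats rigidity, and Section VI gives two examples.

## II. Problem Formulation

After removal of the convection term, the plants of [7] read

$$
\partial_tx(z,t)=\Lambda(z)\partial_z^2x(z,t)+A(z)x(z,t)+A_0(z)x(0,t)+\int_0^zF(z,\zeta)x(\zeta,t)\,d\zeta \tag{1}
$$

on $0<z<1$, with $n\ge2$ components and real coefficients. The matrix $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ is $C^2$ with $\lambda_1(z)>\dots>\lambda_n(z)>0$, and $A,A_0,F$ are $C^1$. At $z=0$, each component has a Dirichlet BC $x_i=0$ or a Robin BC $\partial_zx_i+q_ix_i=0$, which includes the Neumann case. The input $u=\theta_1[x]$ prescribes $n$ boundary values at $z=1$.

The targets are the *locally coupled systems*

$$
\partial_t\tilde x_i(z,t)=\tilde\lambda_i(z)\partial_z^2\tilde x_i(z,t)+b_i(z)\tilde x_i(z,t)+\sum_{j=1}^n\tilde a_{ij}(z)\tilde y_j(t),\qquad i=1,\dots,n, \tag{2}
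$$

with positive $\tilde\lambda_i\in C^2[0,1]$, $b_i\in C[0,1]$ and $\tilde a_{ij}\in L_2(0,1)$. Each component has a Dirichlet or a Robin BC at $z=0$, not necessarily that of the plant. Its *free boundary value* is $\tilde y_j=\partial_z\tilde x_j(0,t)$ in the first case and $\tilde y_j=\tilde x_j(0,t)$ in the second.

A *coupling* in the $i$-th equation is a non-zero function $\tilde a_{ij}$ with $j\neq i$. The *diffusion lengths* are

$$
\ell_i=\int_0^1\lambda_i(z)^{-1/2}dz,\qquad \tilde\ell_i=\int_0^1\tilde\lambda_i(z)^{-1/2}dz .
$$

Thus $\ell_1<\dots<\ell_n$. The target is always numbered so that $\tilde\ell_1\le\dots\le\tilde\ell_n$.

Let $\mathcal A$ be the spatial operator of a system in the complex space $(L_2(0,1))^n$. Its domain $\operatorname{dom}\mathcal A$ consists of the $H^2$-functions satisfying the BCs at $z=0$. Nothing is imposed at $z=1$, because the input is free.

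**Definition 1.** Two systems are *feedback equivalent* if there is a bounded and boundedly invertible linear operator $T$ with

$$
T\operatorname{dom}\mathcal A=\operatorname{dom}\tilde{\mathcal A},\qquad \tilde{\mathcal A}T=T\mathcal A. \tag{3}
$$

In this case, $\tilde x=Tx$ and the static feedback $u=\theta_1[x]-\tilde\theta_1[Tx]+v$ map the plant into the target with the new boundary input $v=\tilde\theta_1[\tilde x]$. No integral representation or spatial causality of $T$ is assumed.

In these terms, [7, Sec. III and Thm. 2] provides the following upper bound. For each $\mu_c\in\mathbb R$, a Volterra transformation maps (1) into a system (2) with $\tilde\lambda_i=\lambda_i$, $b_i=-\mu_c$, the same BCs at $z=0$, and $\tilde a_{ij}=0$ for $j\ge i$. It satisfies (3), since the kernel equations do not use the BC at $z=1$. The problem is to decide whether another transformation can achieve fewer couplings.

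*Remark 1.* Retaining the inputs is essential to the question. A single closed loop with a Riesz basis of eigenvectors is similar to a diagonal operator, whatever its couplings are. Such closed-loop similarities, as well as dynamic feedback, are not considered here. ◁

## III. Lower Bounds for the Target System

### A. Constant Coefficients

Consider the plant

$$
\partial_tx=\Lambda\partial_z^2x+Ax,\qquad\text{with either}\quad x(0,t)=0\quad\text{or}\quad\partial_zx(0,t)=0, \tag{4}
$$

where $\Lambda$ and $A$ are constant. Its *dispersion polynomial* is

$$
p(s,w)=\det(sI-A-w\Lambda).
$$

The roots $w_1(s),\dots,w_n(s)$ of $p(s,\cdot)$ are the eigenvalues of $M(s)=\Lambda^{-1}(sI-A)$. For large $|s|$ they are numbered so that $w_i(s)/s\to1/\lambda_i$. The discriminant

$$
\Delta(s)=\prod_{i<j}\big(w_i(s)-w_j(s)\big)^2
$$

is a polynomial of degree $n(n-1)$.

**Theorem 1 (Constant coefficients).** *Let $\lambda_1>\dots>\lambda_n>0$, and assume that all zeros of $\Delta$ are simple. Then every system (2) that is feedback equivalent to (4) has $\tilde\ell_i=\ell_i$ and at least $i-1$ couplings in its $i$-th equation, $i=1,\dots,n$. In particular, it has at least $n(n-1)/2$ couplings.*

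*For each such $\Lambda$, the assumption holds for all $A$ outside the zero set of a non-zero polynomial in the entries of $A$.*

The design of [7] attains this bound. In particular, no choice of its artificial BCs removes a coupling. For $n=2$, the assumption on $\Delta$ is simply $A_{12}A_{21}\ne0$.

### B. Spatially-Varying Coefficients

Fix any $\Lambda(z)$ as in (1) and any Robin BCs at $z=0$. Consider

$$
\partial_tx=\Lambda(z)\partial_z^2x+A_0(z)x(0,t), \tag{5}
$$

where $A_0$ now ranges over the real space $(L_2(0,1))^{n\times n}$.

**Theorem 2 (Spatially-varying coefficients).** *There is a dense $G_\delta$-set of matrices $A_0\in(L_2(0,1))^{n\times n}$ for which every system (2) that is feedback equivalent to (5) has $\tilde\ell_i=\ell_i$ and at least $i-1$ couplings in its $i$-th equation. This set contains an $L_2$-dense family of $C^1$-matrices.*

Thus the bound of [7] is attained within the system class of that paper for every admissible $\Lambda(z)$.

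*Remark 2.* The first statement extends to (1) with arbitrary fixed $A(z)$, $F(z,\zeta)$ and Robin BCs. Let $T_0$ be the transformation of [7] for $A_0=0$ and $\mu_c=0$, and let $a^0$ be the resulting coupling matrix. Since $T_0$ preserves $x(0)$, it maps (1) into (5) with $A_0$ replaced by $a^0+T_0A_0$. This substitution is a homeomorphism of $(L_2(0,1))^{n\times n}$. ◁

## IV. Proof of the Lower Bounds

### A. Normal Form of the Target System

The following classical fact combines the Liouville transformation with the transformation operators of [10, Sec. 1.2]. Let $\lambda\in C^2[0,1]$ be positive, $b\in C[0,1]$ and $\ell=\int_0^1\lambda^{-1/2}dz$, and fix a Dirichlet or Robin BC at $z=0$. Then there is an isomorphism $S:L_2(0,\ell)\to L_2(0,1)$ with

$$
(\lambda\, d_z^2+b)S=S\,d_\rho^2 . \tag{6}
$$

In the Dirichlet case, $S$ maps the $H^2$-functions with $h(0)=0$ onto those with the same BC and preserves $h'(0)$. In the Robin case, it maps the $H^2$-functions with $h'(0)=0$ onto those with the Robin BC and preserves $h(0)$. It is real for real data and maps $C^1$ into $C^1$. For $\lambda\equiv1$ it is a Volterra transformation.

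Apply the corresponding $S_i^{-1}$ to each component of (2). With the tildes omitted, the result is the *normal form*

$$
\partial_tx_i=\partial_\rho^2x_i+\sum_{j=1}^na_{ij}(\rho)y_j(t),\qquad0<\rho<\ell_i, \tag{7}
$$

with Dirichlet or Neumann BCs at $\rho=0$. Here $a_{ij}=S_i^{-1}\tilde a_{ij}$, so the coupling pattern is unchanged. It suffices to consider targets in this form.

### B. Growth of the Exponential Solutions

In this and the next subsection, a *system* is either of the form (7), or of the form (4) with any constant positive diagonal $\Lambda$. Its lengths are in non-decreasing order.

For $s\in\mathbb C$, let $Y(s)y$ be the solution of $\mathcal Ah=sh$ with the free boundary values $y\in\mathbb C^n$. The map $Y(s)$ is injective, has the range $\ker(s-\mathcal A)$ and is entire in $s$.

Put $d_i=1$ for a Dirichlet component and $d_i=0$ for a Neumann component, and write

$$
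s=k^2,\quad r=\operatorname{Re}k,\quad L=\operatorname{diag}(\ell_i),\quad D(k)=\operatorname{diag}(k^{d_i}),\quad\Omega=\{k:\ r\ge0,\ |k|\ge R\}.
$$

The radius $R$ is enlarged whenever necessary. The symbol $\asymp$ denotes a two-sided estimate with constants independent of $k$ and of the vector $c$.

**Lemma 1.** *There is a matrix function $U(k)$, tending to $I$ as $|k|\to\infty$ in $\Omega$, such that*

$$
\|Y(k^2)D(k)c\|\asymp(1+r)^{-1/2}\,|e^{kL}U(k)c|,\qquad k\in\Omega,\ c\in\mathbb C^n. \tag{8}
$$

*For (7) one can take*

$$
U_{ij}(k)=\delta_{ij}-k^{d_j-1}\int_0^{\ell_i}e^{-k\sigma}a_{ij}(\sigma)\,d\sigma. \tag{9}
$$

*For (4) one can take $U(k)=V(k^2)^{-1}$, where $V$ is holomorphic at $s=\infty$ and $V(\infty)=I$. If the $\lambda_i$ are distinct, the columns $v_i$ of $V$ satisfy $Mv_i=w_iv_i$.*

*Proof.* For fixed $\ell>0$, direct integration shows that the $L_2(0,\ell)$-norms of $e^{k\rho}$, $\cosh k\rho$ and $\sinh k\rho$ are all $\asymp e^{r\ell}(1+r)^{-1/2}$ on $\Omega$.

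*1) Normal form.* The Riemann–Lebesgue lemma gives $U\to I$. Let $h=Y(k^2)D(k)c$ and $g_i=\sum_jk^{d_j-1}a_{ij}c_j$, so that $\|g_i\|=O(|c|)$. Variation of constants yields

$$
h_i(\rho)=\tfrac12\big(e^{k\rho}+(-1)^{d_i}e^{-k\rho}\big)c_i-\int_0^\rho\sinh\big(k(\rho-\sigma)\big)g_i(\sigma)\,d\sigma . \tag{10}
$$

This can be rearranged as

$$
2h_i(\rho)=e^{k\rho}(Uc)_i+(-1)^{d_i}e^{-k\rho}c_i+\int_0^{\ell_i}e^{-k|\rho-\sigma|}g_i(\sigma)\,d\sigma .
$$

The last two terms have norm $O((1+r)^{-1/2}|c|)$. Moreover,

$$
|c|\le2|Uc|\le2e^{-r\ell_1}|e^{kL}Uc|.
$$

Hence the first term dominates, and (8) holds, for $r\ge r_0$ with a sufficiently large $r_0$.

In the strip $0\le r\le r_0$, the integral in (10) is $o(|c|)$ as $|k|\to\infty$, uniformly in $\rho$. This again follows from the Riemann–Lebesgue lemma, which holds uniformly on compact subsets of $L_1$. Both sides of (8) are then $\asymp|c|$.

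*2) Constant coefficients.* Here $M(s)/s$ is holomorphic at infinity with the value $L^2$. Let $\Pi_m(s)$ be its spectral projection for the eigenvalues that tend to the $m$-th distinct eigenvalue of $L^2$. Set

$$
V(s)=\sum_m\Pi_m(s)\Pi_m(\infty).
$$

Then $V(\infty)=I$ and $\Pi_m(s)V(s)=V(s)\Pi_m(\infty)$. Consequently, $V^{-1}MV=sL^2+O(1)$ commutes with $L$. It has a square root $kL+E$, where $E=O(1/|k|)$ also commutes with $L$.

For $c=Vc'$, the function $Y(k^2)D(k)c$ equals

$$
V\cosh\big(z(kL+E)\big)c'\qquad\text{or}\qquad V\,k(kL+E)^{-1}\sinh\big(z(kL+E)\big)c'.
$$

Omitting $E$ causes an error of norm $O(|k|^{-1}(1+r)^{-1/2}|e^{kL}c'|)$. The scalar estimates now give (8). ∎

### C. Matrix Representation of a Transformation

Let $T$ be bounded, with $T\operatorname{dom}\mathcal A\subset\operatorname{dom}\tilde{\mathcal A}$ and $\tilde{\mathcal A}T=T\mathcal A$ on $\operatorname{dom}\mathcal A$. Then $T$ maps $\ker(s-\mathcal A)$ into $\ker(s-\tilde{\mathcal A})$. Hence

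$$
TY(s)=\tilde Y(s)C(s) \tag{11}
$$

for an $n\times n$ matrix $C(s)$. This matrix is entire, because $\tilde Y(s)$ has the holomorphic left inverse $(\tilde Y(s_0)^*\tilde Y(s))^{-1}\tilde Y(s_0)^*$ near any $s_0$.

If $T$ is a feedback equivalence, there is an $m\ge1$ with

$$
m^{-1}\|Y(s)c\|\le\|\tilde Y(s)C(s)c\|\le m\|Y(s)c\|,\qquad s\in\mathbb C,\ c\in\mathbb C^n. \tag{12}
$$

Two systems are called *comparable* if (12) holds for some $m$ and some entire $C$. Only this property is needed for the lower bounds. It implies that $C(s)$ is invertible for all $s$.

Define

$$
\hat C(k)=\tilde D(k)^{-1}C(k^2)D(k),\qquad G(k)=e^{k\tilde L}\,\tilde U\hat CU^{-1}e^{-kL}. \tag{13}
$$

By (8), the right inequality in (12) makes $G$ bounded on $\Omega$. The left inequality makes $G^{-1}$ bounded there.

**Lemma 2.** *Comparable systems satisfy $\tilde L=L$.*

*Proof.* One has $\hat C=\tilde U^{-1}e^{-k\tilde L}Ge^{kL}U$ on $\Omega$, and $|\hat C_{ij}(-k)|=|\hat C_{ij}(k)|$. Therefore, with a constant $c_0$,

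$$
|\hat C_{ij}(k)|\le c_0e^{(\ell_j-\tilde\ell_i)|r|}+o(1)\,e^{\ell_n|r|}\qquad\text{as }|k|\to\infty\text{ in }\mathbb C.
$$

The corresponding estimate holds for $\hat C^{-1}$. By Montel's theorem, there is a sequence $\tau\to+\infty$ along which $\hat C(k+\mathrm i\tau)$ and its inverse converge locally uniformly in $k\in\mathbb C$. The limit $C_\infty$ is entire and invertible, and

$$
|C_{\infty,ij}(k)|\le c_0e^{(\ell_j-\tilde\ell_i)|r|}.
$$

By Liouville's theorem, the entries with $\ell_j<\tilde\ell_i$ vanish. As $\det C_\infty\ne0$, some permutation $\pi$ satisfies $\tilde\ell_i\le\ell_{\pi(i)}$ for all $i$. Interchanging the two systems shows $\sum_i\tilde\ell_i=\sum_i\ell_i$. Hence all these inequalities are equalities, and the ordering gives $\tilde L=L$. ∎

### D. Counting the Couplings

For an $n\times n$ matrix $B$ and $J\subset\{1,\dots,n\}$, let $B_J$ denote the minor formed by the rows in $J$ and the first $|J|$ columns.

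Let $V$ be holomorphic at infinity with $V(\infty)=I$. It is said to have *independent minors* if, for each $j=1,\dots,n-1$, a relation

$$
\sum_{|J|=j}f_J(s)V_J(s)\equiv0 \tag{14}
$$

with entire functions $f_J$ forces all $f_J$ to vanish.

**Lemma 3.** *Let a system have $\ell_1<\dots<\ell_n$ and $d_1=\dots=d_n$. Assume that (8) holds with $U(k)=V(k^2)^{-1}$, where $V$ has independent minors. Then every comparable normal form has at least $i-1$ couplings in its $i$-th equation.*

*Proof.* Lemma 2 gives $\tilde L=L$. Introduce

$$
Z(k)=\hat C(k)V(k^2),\qquad N=\tilde UZ=e^{-kL}Ge^{kL},\qquad\delta=\min_l(\ell_{l+1}-\ell_l)>0.
$$

Fix $i\ge2$ and put $j=i-1$. All index sets $J$ below have $j$ elements.

*1) Upper bounds.* From the definition of $N$,

$$
N_J=G_J\exp\Big(k\sum_{l\le j}\ell_l-k\sum_{l\in J}\ell_l\Big).
$$

Thus all $N_J$ are bounded on $\Omega$, and

$$
N_J=O(e^{-\delta r})\qquad\text{if }J\ne\{1,\dots,j\}. \tag{15}
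$$

The Cauchy–Binet formula for $Z=\tilde U^{-1}N$ shows that all $Z_J$ are bounded as well.

*2) Lower bounds.* Since $D$ is scalar, $Z_J(k)$ equals $(CV)_J(k^2)$ times an integer power of $k$. The function $(CV)_J(s)$ is therefore holomorphic and polynomially bounded for large $|s|$, so it is meromorphic at infinity. Furthermore,

$$
(CV)_J=\sum_{J'}\det C[J,J']\,V_{J'},
$$

where $C[J,J']$ is the submatrix with the rows $J$ and the columns $J'$. The coefficients are entire and not all zero, because $C$ is invertible. Independence gives $(CV)_J\not\equiv0$. Hence there is a $\nu$ such that

$$
|Z_J(k)|\ge k^{-\nu}\qquad\text{for all }J\text{ and all large real }k. \tag{16}
$$

*3) A missing coupling.* Suppose that the $i$-th equation has at most $j-1$ couplings. By (9), there is a set $\mathcal I$ of $j-1$ indices, not containing $i$, such that $\tilde U_{il}=0$ for $l\notin\mathcal I\cup\{i\}$.

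Take the rows $l\in\mathcal I$ of $Z$ together with the $i$-th row of $N$, and keep their first $j$ columns. Denote the determinant of this matrix by $\Theta$. The $i$-th row of $N$ is the combination of the rows of $Z$ with the coefficients $\tilde U_{il}$. Therefore

$$
\Theta=\pm\,\tilde U_{ii}\,Z_{\mathcal I\cup\{i\}}.
$$

On the other hand, each row of $Z$ is a combination of the rows of $N$ with bounded coefficients. Hence $\Theta$ is a bounded combination of minors $N_J$ with $i\in J$. Since $i>j$, (15) gives $\Theta=O(e^{-\delta r})$. As $\tilde U_{ii}\to1$, this contradicts (16). ∎

### E. Proof of Theorem 1

Continuation along loops that avoid the zeros of $\Delta$ permutes $w_1,\dots,w_n$. These permutations form the *monodromy group*, which is transitive exactly when $p$ is irreducible. The following algebraic lemma is proved in the appendix.

**Lemma 4.** *Let $\lambda_1>\dots>\lambda_n>0$. If the zeros of $\Delta$ are simple, then the monodromy group is the full symmetric group. The zeros are simple for all $A$ outside the zero set of a non-zero polynomial.*

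The columns of the matrix $V$ in Lemma 1 are

$$
v_l=\Pi_le_l,\qquad\Pi_l=\prod_{m\ne l}\frac{M-w_mI}{w_l-w_m},
$$

where $e_l$ is the $l$-th unit vector. A loop that takes $w_l$ to $w_{\pi(l)}$ thus takes $v_l$ to $\Pi_{\pi(l)}e_l$, which is a scalar multiple of $v_{\pi(l)}$. The factor is not identically zero, since continuation is reversible.

Now assume (14). This says that a linear form with the entire coefficients $f_J$ annihilates $v_1\wedge\dots\wedge v_j$. By continuation, it annihilates $v_{\pi(1)}\wedge\dots\wedge v_{\pi(j)}$ for every $\pi$ in the monodromy group. By Lemma 4, these products span $\bigwedge^j\mathbb C^n$, so the form is zero.

Hence $V$ has independent minors, and Lemmas 2–4 prove the theorem. ∎

### F. Proof of Theorem 2

The plant (5) is itself locally coupled. Its normal form (7) has Neumann BCs, and the map $A_0\mapsto a=[a_{ij}]$ is an isomorphism of real $L_2$-spaces.

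*1) A dense family.* Fix pairwise distinct numbers $\omega_{ij}>0$ and consider

$$
a_{ij}(\rho)=\alpha_{ij}(\rho)+\frac{\varepsilon}{\pi}\int_0^\pi\cos(\omega_{ij}\rho\cos\vartheta)\,d\vartheta, \tag{17}
$$

with real even polynomials $\alpha_{ij}$ and real $\varepsilon\ne0$. These matrices are dense in $L_2$, and the corresponding $A_0$ are $C^1$.

On $\Omega$, elementary integration gives

$$
\frac1k\int_0^\ell e^{-k\sigma}\sigma^{2l}d\sigma=\frac{(2l)!}{s^{l+1}}+O\Big(\frac{e^{-r\ell}}{|k|^2}\Big),\qquad
\frac1k\int_0^\ell e^{-k\sigma}\cos(\omega\sigma)\,d\sigma=\frac1{s+\omega^2}+O\Big(\frac{e^{-r\ell}}{|k|^2}\Big),
$$

the latter uniformly for bounded real $\omega$. Consequently, (9) becomes $U(k)=U_0(k^2)+e^{-kL}O(|k|^{-2})$ with

$$
U_{0,ij}(s)=\delta_{ij}-Q_{ij}(s)-\varepsilon\beta_{ij}(s),\qquad\beta_{ij}(s)=\frac1{\sqrt{s(s+\omega_{ij}^2)}} .
$$

Here $Q_{ij}$ is rational and vanishes at infinity, and the branch is fixed by $s\beta_{ij}(s)\to1$. Thus $U_0$ is holomorphic at infinity with the value $I$. Since $|c|\le2|e^{kL}U_0c|$, the estimate (8) remains valid with $U_0(k^2)$ in place of $U(k)$. Put $V=U_0^{-1}$.

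A loop around $-\omega_{ij}^2$ changes the sign of $\beta_{ij}$ and of no other $\beta$. Hence the squarefree monomials in the $\beta_{ij}$ are linearly independent over the meromorphic functions on $\mathbb C$.

For $|J|=j$, Jacobi's formula shows that $\pm V_J\det U_0$ is the minor of $U_0$ with the rows $j+1,\dots,n$ and the columns outside $J$. This minor is a combination of squarefree monomials with rational coefficients. Its part of degree $n-j$ is

$$
(-\varepsilon)^{n-j}\det[\beta_{il}]_{i>j,\ l\notin J},
$$

and these monomials occur for no other $J$. Therefore $V$ has independent minors, and Lemma 3 applies to all plants (17).

*2) Category argument.* For $m\in\mathbb N$, let $\mathcal M_m$ be the set of all $a$ for which (12) holds, with the constant $m$, for some entire $C$ and some normal form with the following properties:

- its lengths are $\ell_1,\dots,\ell_n$;
- its coefficients satisfy $\|\tilde a_{ij}\|\le m$;
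- for some $i$, its $i$-th equation has fewer than $i-1$ couplings.

By Lemma 2, every plant that violates the conclusion of the theorem lies in some $\mathcal M_m$.

To see that $\mathcal M_m$ is closed, let $a^\nu\in\mathcal M_m$ converge to $a$. After passing to a subsequence, the associated targets have the same BCs and the same coupling pattern, and their coefficients converge weakly. The limit has no additional couplings.

The integrals in (10) pair the coefficients with functions that range over a compact subset of $L_2$ when $k$ is bounded. This remains true with the factor $\sinh(k(\rho-\sigma))/k$ that appears in $Y$ itself. Hence $Y^\nu\to Y$ and $\tilde Y^\nu\to\tilde Y$ locally uniformly in $s$. Since $\tilde Y(s)$ is injective, (12) shows that the $C^\nu$ are locally uniformly bounded. A subsequence converges to an entire $C$, and (12) passes to the limit. Thus $a\in\mathcal M_m$.

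By the first step, the open complement of each $\mathcal M_m$ contains the dense family (17). The intersection of these complements is the required set. ∎

## V. Feedback Rigidity

The local couplings could also be avoided by keeping a constant reaction matrix in the target. The next theorem determines all such targets. By Lemma 4, it applies in particular to the plants of Theorem 1.

**Theorem 3 (Rigidity).** *Consider (4) with $\lambda_1>\dots>\lambda_n>0$ and an irreducible dispersion polynomial.*

*(a) A second system of the form (4), with the matrices $\tilde\Lambda,\tilde A$ and $\tilde\lambda_1\ge\dots\ge\tilde\lambda_n>0$, is feedback equivalent to it if and only if it has the same BC at $z=0$ and*

$$
\tilde\Lambda=\Lambda,\qquad\tilde A=P(A+\gamma\Lambda)P^{-1} \tag{18}
$$

*for a scalar $\gamma$ and an invertible diagonal matrix $P$. The transformation is unique up to a constant factor.*

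*(b) Every bounded operator $T$ with $T\operatorname{dom}\mathcal A\subset\operatorname{dom}\mathcal A$ and $\mathcal AT=T\mathcal A$ on $\operatorname{dom}\mathcal A$ is a multiple of the identity. Consequently, $\mathcal A$ is not similar to a direct sum of two operators on non-zero Banach spaces.*

*Proof.* For sufficiency in (a), take $S$ from (6) with $\lambda\equiv1$ and $b\equiv\gamma$, and apply it to every component. Then

$$
(\Lambda d_z^2+A+\gamma\Lambda)S=S(\Lambda d_z^2+A),
$$

so $T=PS$ satisfies (3). Apart from $P$, this is the construction of [1].

Necessity in (a) and statement (b) are proved together. In (a), Lemma 2 gives $\tilde\Lambda=\Lambda$. In (b), the second system is the first. Write $D=k^dI$ and $\tilde D=k^{\tilde d}I$, take $C$ from (11), and put $H=\tilde V^{-1}CV$. Then

$$
G(k)=k^{d-\tilde d}\,e^{kL}H(k^2)e^{-kL} \tag{19}
$$

is bounded on $\Omega$.

*1) $H$ is diagonal.* For $i\ge j$, (19) shows that $H_{ij}$ is polynomially bounded and thus meromorphic at infinity. For $i>j$ it also decays exponentially as $k\to+\infty$, so it vanishes. Hence $H$ is upper triangular. In particular,

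$$
(\tilde M-\tilde w_1I)\,Cv_1=0 .
$$

By irreducibility, for each $l$ there is a loop that avoids the zeros of $\Delta\tilde\Delta$ and takes $w_1$ to $w_l$. It takes $\tilde w_1$ to some $\tilde w_{l'}$. As $C$ is entire, continuation gives $(\tilde M-\tilde w_{l'}I)Cv_l=0$. The $l$-th column of $H$ can therefore be non-zero only in row $l'$.

In (b), one has $l'=l$ because the two systems coincide. In (a), the triangular matrix $H$ is invertible, so $H_{ll}\ne0$ and again $l'=l$.

*2) $C$ is constant.* In (a), $G^{-1}$ is bounded too, so $|H_{ll}(k^2)|\asymp|k|^{\tilde d-d}$. Since $H_{ll}$ is meromorphic at infinity as a function of $s$, the exponent is even. Hence $\tilde d=d$.

In both cases, $C=\tilde VHV^{-1}$ is now bounded near infinity. By Liouville's theorem, it equals the constant diagonal matrix $P=H(\infty)$.

*3) Conclusion of (a).* Let $B$ be a constant matrix that has $v_1(s)$ as an eigenvector for all large $|s|$. The corresponding eigenvalue is continuous and takes finitely many values, so it is a constant $\beta$. Continuation of $(B-\beta I)v_1=0$ gives $(B-\beta I)v_l=0$ for all $l$. Hence $B$ is scalar.

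This applies to

$$
B=P^{-1}\tilde M(s)P-M(s)=\Lambda^{-1}(A-P^{-1}\tilde AP),
$$

because $Bv_1=(\tilde w_1-w_1)v_1$. Thus (18) holds.

*4) Conclusion of (b).* The same observation applies to $B=P$. Hence $T$ is one and the same multiple of the identity on all spaces $\ker(s-\mathcal A)$.

These spaces span a dense subspace. Indeed, for large $w>0$ the matrix $A+w\Lambda$ has a basis of eigenvectors. For each eigenpair $(s,v)$, the function $v\cosh(z\sqrt w)$ or $v\sinh(z\sqrt w)$, according to the BC, lies in $\ker(s-\mathcal A)$. An $L_2$-function orthogonal to all of these is zero, by analyticity in $\sqrt w$ and the uniqueness of the cosine or sine transform. Thus $T$ is scalar.

A decomposition into a direct sum would provide a non-scalar projection that commutes with $\mathcal A$, so none exists. Finally, if $T_1,T_2$ are two equivalences in (a), then $T_2^{-1}T_1$ is scalar by (b). ∎

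*Remark 3.* For $\tilde A=A-\mu I$, the diagonal of (18) requires $\gamma\lambda_i=-\mu$ for all $i$. Hence the plant is feedback equivalent to this shift only for $\mu=0$. Moreover, (18) preserves the off-diagonal zero pattern of $A$, so no reaction coupling can be removed within the class (4). Part (b) excludes a Brunovský-type decomposition, whatever the nature of the subsystems. ◁

## VI. Examples

For any $n\ge2$, consider the ring

$$
\partial_tx_i=2^{-i}\partial_z^2x_i+x_{i-1},\qquad\partial_zx_i(0,t)=0,\qquad i=1,\dots,n, \tag{20}
$$

with $x_0=x_n$. Its dispersion polynomial is

$$
p(s,w)=s^nf(w/s)-1,\qquad f(\tau)=\prod_{i=1}^n(1-2^{-i}\tau).
$$

The polynomial $f$ has one critical point $\tau_m$ in each interval $(2^m,2^{m+1})$, $m=1,\dots,n-1$, and $|f|$ attains its maximum over that interval there. Away from the zeros of $f$,

$$
\left|\frac{f(2\tau)}{f(\tau)}\right|=\frac{2^n(\tau-1)}{2^n-\tau}>1,\qquad2<\tau<2^{n-1}.
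$$

Hence $0<|f(\tau_1)|<\dots<|f(\tau_{n-1})|$.

Each solution of $s^nf(\tau_m)=1$ is a zero of $\Delta$. This gives $n(n-1)$ distinct zeros, so all zeros are simple and Theorems 1 and 3 apply. Although (20) has only $n$ reaction couplings, every equivalent locally coupled target has at least $n(n-1)/2$ couplings.

The second example shows that the lower bound cannot be read off from the kernel equations, and that some genericity assumption is needed. Take (5) with constant $\Lambda$, Neumann BCs and $A_{0,ij}=1$ for all $i,j$. The kernel equations of [7] give $\tilde a_{ij}(0)=1$ for all $i>j$, so that design has $n(n-1)/2$ couplings. However, the boundedly invertible transformation

$$
\tilde x_i(z)=x_i(z)-x_n(z\ell_i/\ell_n),\quad i<n,\qquad\tilde x_n=x_n,
$$

preserves the BCs at $z=0$ and yields

$$
\partial_t\tilde x_i=\lambda_i\partial_z^2\tilde x_i,\quad i<n,\qquad
\partial_t\tilde x_n=\lambda_n\partial_z^2\tilde x_n+n\,\tilde x_n(0,t)+\sum_{j<n}\tilde x_j(0,t).
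$$

This target has only $n-1$ couplings.

## VII. Concluding Remarks

Under static feedback equivalence in $L_2$, the number of local couplings in [7] is optimal for every $n$ and every admissible diffusion matrix. Three questions remain open.

First, the proof of Theorem 1 uses that $U(k)$ is a function of $k^2$, and it does not cover plants with mixed BCs at $z=0$. Second, Theorem 2 asserts genericity in $L_2$ only, and the generic count may differ in spaces of smooth coefficients. Third, if spatially-varying in-domain or Volterra couplings are admitted in the target, Theorem 3(b) shows only that the interconnection graph is connected. The least number of links for such targets is not determined here.

## Appendix

*Proof of Lemma 4.* Let $s_0$ be a zero of $\Delta$. If a small loop around $s_0$ permutes $e$ roots cyclically, then their Puiseux series show that their differences are $O(|s-s_0|^{1/e})$. Such a cycle contributes at least $e-1$ to the order of the zero. At a simple zero, the local permutation is therefore the identity or a transposition. Hence the monodromy group is generated by transpositions.

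Suppose that a proper non-empty index set $J$ is invariant. Then $\prod_{i\in J,\,j\notin J}(w_i-w_j)$ is single-valued, locally bounded and grows like $|s|^{|J|(n-|J|)}$. It is thus a non-constant polynomial. Its square divides $\Delta$, which is impossible if the zeros are simple. The group is therefore transitive, and a transitive group generated by transpositions is the full symmetric group.

The coefficients of $\Delta$ are polynomials in $A$, and its leading coefficient does not depend on $A$. Hence $\Delta$ has a multiple zero exactly when its own discriminant, a polynomial in $A$, vanishes. It remains to find one $A$ for which the zeros are simple.

Let $A_{ii}=\eta_i$ and $A_{ij}=\varepsilon$ for $i\ne j$. For $\varepsilon=0$, the roots are $(s-\eta_i)/\lambda_i$. The $i$-th and the $j$-th root meet, with a common value $w_{ij}$, at

$$
s_{ij}=\frac{\lambda_i\eta_j-\lambda_j\eta_i}{\lambda_i-\lambda_j}.
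$$

For $i<j$, these are different linear forms in $\eta$. Choose $\eta$ so that their values are pairwise distinct. Dividing rows $i$ and $j$ of the determinant by $\varepsilon$ gives

$$
\lim_{\varepsilon\to0}\varepsilon^{-2}p(s_{ij}+\varepsilon\sigma,\,w_{ij}+\varepsilon\omega)=c_1\big[(\sigma-\lambda_i\omega)(\sigma-\lambda_j\omega)-1\big]
$$

locally uniformly in $(\sigma,\omega)$, with $c_1\ne0$. The remaining roots stay separated from each other and from $w_{ij}$. Consequently,

$$
\lim_{\varepsilon\to0}\varepsilon^{-2}\Delta(s_{ij}+\varepsilon\sigma)=c_2\big[(\lambda_i-\lambda_j)^2\sigma^2+4\lambda_i\lambda_j\big]
$$

locally uniformly in $\sigma$, with $c_2\neq0$. The limit has two distinct zeros. By Hurwitz's theorem, for small $\varepsilon\ne0$ the polynomial $\Delta$ has two distinct zeros near each $s_{ij}$. This accounts for all $n(n-1)$ zeros. ∎
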